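# Near Future Errors of General Purpose Learners: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine $\mathbf{Bc}^n_m$-identifies a computable function if almost every program it conjectures makes at most $n$ errors on the $m$ arguments immediately following the data seen. Case, Chen and Jain determined all inclusions among these criteria. A consequence is that every machine, on some computable function, infinitely often gets all of the next $m$ values wrong. Their proof rests on two stage constructions which repeatedly revise the function being built, and one of them uses the operator recursion theorem. We give a short proof of the full classification and of both separation theorems behind it. One separation is proved by induction on the number of errors, using Kleene's recursion theorem. The other follows from it by coding.

## 1 Introduction

In inductive inference [Gol67], a machine reads the values $f(0), f(1), \ldots$ of a computable function and conjectures a program after each one. It $\mathbf{Bc}^n$-*identifies* $f$ if almost all of these programs compute $f$ with at most $n$ errors [Bār74,CS83]. Harrington showed that, when any finite number of errors is tolerated, one machine learns every computable function [CS83].

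Case, Chen and Jain [CCJ01] asked whether such a *general purpose* learner can keep its errors away from the near future. Their criterion $\mathbf{Bc}^n_m$ allows $n$ errors among the next $m$ arguments and ignores all other arguments. Their main theorem (Corollary 23 there, Corollary 8 below) states that, for $m>n$ and $m'>n'$,

$$\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{n'}_{m'}\quad\text{iff}\quad n=0\ \text{ or }\ [\,n\le n'\text{ and }m'-n'\le m-n\,].$$

The inclusions are easy, and the work lies in two separations. The obstacle in both is that a conjectured program may diverge, so one cannot simply wait for its predictions and contradict them.

The harder separation is $\mathbf{Bc}^{n+1}\not\subseteq\mathbf{Bc}^n_{n+1}$ [CCJ01, Theorem 15]. Its proof uses the operator recursion theorem to run a nine-step stage construction with $n+3$ movable markers and four invariants. The diagonalizing function is then recovered from the least level that acts infinitely often. The other separation [CCJ01, Theorem 11] has its own stage construction, whose limit must be shown to exist and to be computable. We know of no other proofs of these results.

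Our proof of the harder separation (Theorem 5) uses the assumed success of the learner to show that waiting is safe. Suppose we can force $r$ wrong answers among the next $m$ predictions. Doing so over and over produces a function which the learner must identify. Hence, on one of these occasions, it also gives a right answer. We wait for that answer and change the corresponding value, which forces $r+1$ wrong answers. Eventually we force $m+1$ wrong answers among $m$ predictions, which is absurd. No markers or limit arguments are needed. The other separation (Theorem 7) then requires no further diagonalization.

Several ingredients come from earlier work. From [CCJ01] we keep the block class of Theorem 7 and the deduction of the classification from the two separations. We also keep their idea of letting an abandoned program follow another one, at the price of one anomaly per error forced. The self-describing class in Theorem 5 is of the kind used in [CS83] for the $\mathbf{Bc}^n$ hierarchy. Proposition 4 is due to Podnieks [Pod74]. The coding in Theorem 7 combines two devices from set theory. Reading the $i$-th coordinate of the $i$-th guess goes back at least to Bartoszyński [Bar87] (see [MN17] for a use in computability). Coding each shift of the block partition by a separate function occurs in Brendle and Shelah [BS01, Theorem 1.1].

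## 2 Notation and Preliminaries

$N$ is the set of natural numbers, and $[k,l)=\{x\in N\mid k\le x<l\}$. "Almost all" means all but finitely many. $\mathcal R$ is the class of total computable functions from $N$ to $N$. We fix an acceptable programming system $\varphi$ and count steps by a Blum complexity measure for it. For each fixed $d\geq 1$, $\langle a_0,\ldots,a_{d-1}\rangle$ is a computable bijective coding of $d$-tuples by numbers, with projections $\pi_0,\ldots,\pi_{d-1}$.

For partial functions, $\eta=^a\eta'$ means that $\eta$ and $\eta'$ differ on at most $a$ arguments. An argument where exactly one of them is defined counts as a difference. Note that $\eta=^a\eta'=^b\eta''$ implies $\eta=^{a+b}\eta''$.

SEG is the set of finite sequences of numbers. A sequence $\sigma$ is regarded as a function on $[0,|\sigma|)$, and $\sigma\diamond a$ is $\sigma$ with $a$ appended. We write $f[k]$ for $(f(0),\ldots,f(k-1))$.

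Besides the s-m-n theorem, we use only the following two textbook facts [Rog67].

* *Padding.* From a program $p$ one can compute a program $\mathrm{pad}(p)\ne p$ with $\varphi_{\mathrm{pad}(p)}=\varphi_p$.
* *Kleene's recursion theorem with parameters.* If $\psi$ is partial computable, then from $z$ one can compute an $e$ such that $\varphi_e(y)=\psi(e,z,y)$ for all $y$.

### 2.1 Function Identification

A *machine* $\mathbf M$ is a computable map from SEG to programs. An output "?", if permitted, is read as a program for the empty function.

**Definition 1** [Bār74,CS83] $\mathbf M$ $\mathbf{Bc}^n$-*identifies* $f\in\mathcal R$ iff $\varphi_{\mathbf M(f[k])}=^n f$ for almost all $k$.

**Definition 2** [CCJ01] $\mathbf M$ $\mathbf{Bc}^n_m$-*identifies* $f\in\mathcal R$ iff, for almost all $k$, the functions $\varphi_{\mathbf M(f[k])}$ and $f$ differ on at most $n$ arguments in $[k,k+m)$.

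A machine identifies a class if it identifies every member. The name of a criterion also denotes the collection of subclasses of $\mathcal R$ that some machine identifies in that sense. $\mathbf{Bc}$ abbreviates $\mathbf{Bc}^0$.

## 3 Comparing the Near Future Criteria

We begin with the inclusions.

**Proposition 3** *Suppose $n\le n'$.*

*(a) $\mathbf{Bc}^n\subseteq\mathbf{Bc}^{n'}_{m'}$ for every $m'$.*

*(b) If $m'-n'\le m-n$, then $\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{n'}_{m'}$.*

PROOF. Part (a) is immediate. For (b), a program with at most $n$ errors in $[k,k+m)$ has at most $n+\max(0,m'-m)\le n'$ errors in $[k,k+m')$. □

**Proposition 4** [Pod74] *If $m\ge1$, then $\mathbf{Bc}^0_m\subseteq\mathbf{Bc}$.*

PROOF. Given $\mathbf M$ and $\sigma$, extend $\sigma$ to a partial computable $g$ by setting $g(x)=\varphi_{\mathbf M(g[x])}(x)$ for $x=|\sigma|,|\sigma|+1,\ldots$ in turn, for as long as these computations halt. Let $\mathbf M'(\sigma)$ be a program for $g$, obtained by s-m-n. If $\mathbf M$ $\mathbf{Bc}^0_m$-identifies $f$ and $\sigma$ is a long enough initial segment of $f$, then $g=f$ by induction on $x$. □

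The next theorem contains the only diagonalization of the paper.

**Theorem 5** *For all $m\ge1$, $\mathbf{Bc}^m-\mathbf{Bc}^{m-1}_m\ne\emptyset$.*

PROOF. Let

$$\mathcal S=\{f\in\mathcal R\mid \varphi_{f(y)}=^m f\text{ for almost all }y\}.$$

The machine that outputs the last value it has read $\mathbf{Bc}^m$-identifies $\mathcal S$. Assume, for a contradiction, that $\mathbf M$ $\mathbf{Bc}^{m-1}_m$-identifies $\mathcal S$.

An *$r$-trap* is a total computable map $T:\mathrm{SEG}\times N\to\mathrm{SEG}$ such that, for all $\sigma$ and $q$, the sequence $\tau=T(\sigma,q)$ extends $\sigma$ and has the following properties.

**(A)** For some $k$ with $|\sigma|\le k\le|\tau|$, there are at least $r$ arguments $x<|\tau|$ in $[k,k+m)$ on which the program $\mathbf M(\tau[k])$ halts with a value other than $\tau(x)$.

**(B)** If $\tau\subseteq\varphi_q$, then $\varphi_{\tau(y)}=^r\varphi_q$ for all $y\in[|\sigma|,|\tau|)$.

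Thus a trap forces $r$ wrong answers, and the values it appends are $r$-error programs for $\varphi_q$, provided that $\varphi_q$ extends the result.

The map $T(\sigma,q)=\sigma$ is a $0$-trap. There is no $(m+1)$-trap, because the interval in (A) has only $m$ elements. So the following claim gives the contradiction.

**Claim 6** *If $r\le m$ and there is an $r$-trap, then there is an $(r+1)$-trap.*

PROOF. Let $T$ be an $r$-trap. Given $\sigma$ and $q$, we compute a $\tau\supseteq\sigma$ satisfying (A) and (B) for $r+1$.

For any number $e$, put

$$\sigma_0=\sigma,\qquad \sigma_{s+1}=T(\sigma_s\diamond e,\ e),\qquad f=\bigcup_s\sigma_s .$$

Since $T$ is total and $|\sigma_s|\ge s$, the function $f$ is total and computable, uniformly in $\sigma$ and $e$, whatever $\varphi_e$ may be.

Call $t$ *good* if there is an interval $[k,k+m)\subseteq[|\sigma|,|\sigma_t|)$ on which the program $\mathbf M(f[k])$, run for $t$ steps on each argument, returns at least $r$ values that disagree with $f$ and at least one that agrees with $f$. Goodness is decidable from $\sigma$, $e$ and $t$.

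By the recursion theorem, compute from $\sigma$ and $q$ an $e$ such that

$$\varphi_e(y)=\begin{cases}\varphi_q(y), & \text{if } |\sigma_t|\le y \text{ for some good } t;\\ f(y), & \text{otherwise.}\end{cases}\tag{1}$$

The case distinction is decidable, since only $t\le y$ need be examined. Fix this $e$. For every $t$,

$$\text{if }\sigma_t\subseteq\varphi_e,\text{ then }\varphi_{f(y)}=^r\varphi_e\text{ for all }y\in[|\sigma|,|\sigma_t|).\tag{2}$$

Indeed, each such $f(y)$ either is $e$ itself, or was appended by a call $T(\sigma_s\diamond e,e)$ with $s<t$. In the second case (B) applies, because $\sigma_{s+1}\subseteq\sigma_t\subseteq\varphi_e$.

*Some $t$ is good.* Otherwise $\varphi_e=f$ by (1), and so $f\in\mathcal S$ by (2) and $r\le m$. Hence, for almost all $k$, the program $\mathbf M(f[k])$ returns a correct value somewhere in $[k,k+m)$. By (A), applied to the successive calls of $T$, there are arbitrarily large $k$ for which it returns at least $r$ wrong values there. Choose $k\ge|\sigma|$ with both properties. This $k$ makes every sufficiently large $t$ good, a contradiction.

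We can therefore search for the least good $t$, an interval $[k,k+m)$ witnessing it, and an $x$ in that interval on which $\mathbf M(f[k])$ returns $f(x)$. Let

$$\tau=\sigma_t\text{ with the value at }x\text{ replaced by }\mathrm{pad}(f(x)).$$

Since $x\ge k\ge|\sigma|$, we have $\tau\supseteq\sigma$ and $\tau[k]=f[k]$. The $r$ wrong answers remain wrong, and the answer at $x$ has become wrong. So (A) holds for $r+1$.

For (B), suppose $\tau\subseteq\varphi_q$. By (1), $\varphi_e$ agrees with $\sigma_t$ below $|\sigma_t|$ and with $\varphi_q$ from there on. Thus $\varphi_e$ and $\varphi_q$ differ only at $x$. By padding and (2), for all $y\in[|\sigma|,|\tau|)$,

$$\varphi_{\tau(y)}=\varphi_{f(y)}=^r\varphi_e=^1\varphi_q .$$

So (B) holds for $r+1$. □ (Claim 6) □ (Theorem 5)

The second separation concerns the number of correct predictions required. We reduce it to the first.

**Theorem 7** *If $d\ge m\ge1$, then $\mathbf{Bc}^1_m-\mathbf{Bc}^{d-m}_d\ne\emptyset$.*

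PROOF. For $v\in N$, define a block of length $d$ by

$$B(v)=(v,\ \underbrace{0,\ldots,0}_{m-1},\ \underbrace{v,\ldots,v}_{d-m}).$$

Let $\mathcal C$ consist of the computable functions whose sequence of values is a concatenation of such blocks.

For $g\in\mathcal C$, the data $g[k]$ determine every block that starts below $k$. Conjecture the function that is correct on these blocks and $0$ elsewhere. An error in $[k,k+m)$ must lie among the first $m$ places of a block starting at or after $k$, and hence at its first place. At most one block starts in $[k,k+m)$, so $\mathcal C\in\mathbf{Bc}^1_m$.

Now suppose that $\mathbf M$ $\mathbf{Bc}^{d-m}_d$-identifies $\mathcal C$. We show that $\mathcal R\in\mathbf{Bc}^{d-1}_d$, contrary to Theorem 5. For $f\in\mathcal R$, let $v_k=\langle f(k),\ldots,f(k+d-1)\rangle$, and define $g_0,\ldots,g_{d-1}\in\mathcal C$ by

$$g_j=B(v_j)\,B(v_{j+d})\,B(v_{j+2d})\cdots .$$

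Write $k=ld+j$ with $j<d$. The first $l$ blocks of $g_j$, which form $g_j[ld]$, can be computed from $f[k]$, and the next block is $B(v_k)$. So there is a machine $\mathbf M'$, independent of $f$, with

$$\varphi_{\mathbf M'(f[k])}(k+i)=\pi_i\big(\varphi_{\mathbf M(g_j[ld])}(ld+i)\big)\qquad\text{for all } i<d.$$

As $\mathbf M$ identifies each of the finitely many $g_j$, for almost all $k$ the program $\mathbf M(g_j[ld])$ is correct on at least $m$ places of the block $B(v_k)$. At most $m-1$ places of that block hold a value other than $v_k$. Hence, for some $i<d$, the program returns $v_k$ on $ld+i$. For this $i$,

$$\varphi_{\mathbf M'(f[k])}(k+i)=\pi_i(v_k)=f(k+i).$$

Thus $\mathbf M'$ $\mathbf{Bc}^{d-1}_d$-identifies every $f\in\mathcal R$. □

The classification follows.

**Corollary 8** *Let $m>n$ and $m'>n'$. The inclusion $\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{n'}_{m'}$ holds iff either $n=0$, or both $n\le n'$ and $m'-n'\le m-n$.*

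PROOF. Sufficiency follows from Propositions 3 and 4. Conversely, suppose that the inclusion holds and $n\ge1$.

If $n>n'$, then Proposition 3 gives

$$\mathbf{Bc}^{n'+1}\subseteq\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{n'}_{m'}\subseteq\mathbf{Bc}^{n'}_{n'+1},$$

contradicting Theorem 5.

If $m'-n'>m-n$, put $c=m-n+1$, so that $1\le c\le m'-n'$. Then Proposition 3 gives

$$\mathbf{Bc}^1_c\subseteq\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{n'}_{m'}\subseteq\mathbf{Bc}^{m'-c}_{m'},$$

contradicting Theorem 7. □

**Corollary 9** *Let $m>n$. Then $\mathcal R\notin\mathbf{Bc}^n_m$. Moreover, for every machine $\mathbf M$ there are infinitely many $f\in\mathcal R$ such that, for infinitely many $k$, the program $\mathbf M(f[k])$ errs on all of $[k,k+m)$.*

PROOF. Theorem 5 gives $\mathcal R\notin\mathbf{Bc}^{m-1}_m$, and $\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{m-1}_m$. Suppose that some $\mathbf M$ had only a finite list of such functions $f$. Modify $\mathbf M$ to output a fixed program for the first listed function consistent with the data, whenever there is one. The new machine converges to a correct program on each listed function, and it almost always agrees with $\mathbf M$ on any other function. So it $\mathbf{Bc}^{m-1}_m$-identifies $\mathcal R$, a contradiction. □

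## 4 Conclusions

All separations among the criteria $\mathbf{Bc}^n_m$ come from one inductive step, Claim 6. A successful learner must eventually supply a correct prediction, and that prediction can be made wrong at the cost of one anomaly. Since $\mathbf{Bc}^{m-1}\subseteq\mathbf{Bc}^{m-1}_m$, the same step also reproves the strictness of the hierarchy $\mathbf{Bc}^0\subset\mathbf{Bc}^1\subset\cdots$ of [CS83]. The other results of [CCJ01], such as those on the density of errors and on reliable learners, are independent of the classification and have not been treated here.

## References

[Bar87] T. Bartoszyński. Combinatorial aspects of measure and category. *Fundamenta Mathematicae*, 127:225–239, 1987.

[Bār74] J. Bārzdiņš. Two theorems on the limiting synthesis of functions. In *Theory of Algorithms and Programs, vol. 1*, pages 82–88. Latvian State University, 1974. In Russian.

[BS01] J. Brendle and S. Shelah. Evasion and prediction IV: Fragments of constant prediction. arXiv:math/0103153, 2001.

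[CCJ01] J. Case, K.-J. Chen, and S. Jain. Costs of general purpose learning. *Theoretical Computer Science*, 259:455–473, 2001. Statement numbers refer to the preprint of 2 October 1999.

[CS83] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[MN17] B. Monin and A. Nies. Muchnik degrees and cardinal characteristics. arXiv:1712.00864, 2017.

[Pod74] K. Podnieks. Comparing various concepts of function prediction, Part I. In *Theory of Algorithms and Programs, vol. 1*, pages 68–81. Latvian State University, 1974.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.
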